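\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\spn}{\operatorname{Span}}
\newcommand{\Cl}{\overline{\mathcal C}}

\title{On Flat Affine Systems With $n$ States and $n-1$ Controls That Are Robustly Free of Intrinsic Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which closed, connected, orientable $n$-manifolds $X$ carry a control affine system with $n-1$ controls that is \emph{robustly regular}: neither it nor any $C^\infty$-close system has an intrinsic flatness singularity. When the control vector fields are everywhere independent, or when $n$ is not a multiple of $4$, robust regularity is shown to be equivalent to a contact condition on $X\times\R$. It never holds for odd $n$. For even $n$, we prove that $X$ carries a robustly regular system with everywhere independent control fields if, and only if, it is parallelizable. For even $n\ge4$, such systems moreover approximate uniformly every driftless system with everywhere independent control fields. Independence is automatic when $n\equiv2\pmod 4$, but not when $n=4$: the last of our three examples is a robustly regular system on a $4$-manifold on which every vector field has a zero.
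\end{abstract}

\section{Introduction}

A control system is differentially flat \cite{FLMR} at a point of its jet space if the nearby trajectories are freely parameterized by a flat output and finitely many of its derivatives. One flat output rarely suffices on the whole space, so several of them are assembled into an atlas \cite{CE,KLO18}. The points that no chart can cover are the \emph{intrinsic singularities}.

Kaminski, L\'evine and Ollivier \cite{KLO} studied these points for the systems
\[
\dot x=f_0(x)+\sum_{j=1}^{n-1}u_jf_j(x),\qquad x\in X,\quad \dim X=n .
\]
They enclosed the intrinsic singular set between two explicit sets, and constructed flat outputs both at generic points and at certain points where the control fields lose rank. Like the earlier results \cite{CLM,Martin} on this class, theirs are local and concern a given system.

We consider here a global question: \emph{on which closed state manifolds can intrinsic singularities be avoided altogether, in a way that survives small modelling errors?} We call a system \emph{robustly regular} if all the systems $C^\infty$-close to it are flat at every point of their jet space. For $X$ closed, connected and orientable, the answer depends on $n$ modulo $4$.
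\begin{itemize}
\item If $n$ is odd, $X$ carries no robustly regular system.
\item If $n\equiv2\pmod4$, $X$ carries one if, and only if, it is parallelizable.
\item If $n\equiv0\pmod4$, $X$ carries one with everywhere independent control fields if, and only if, it is parallelizable.
\end{itemize}
This is corollary~\ref{cor:class}. Thus $SO(3)$ and $S^6$ carry no such system, whereas $SO(3)\times SO(3)$ and $SU(3)$ do. Existence follows from our main result, theorem~\ref{thm:dense}: for even $n\ge4$, any $n-1$ everywhere independent control fields, even involutive ones, give a robustly regular system after a uniformly small modification and the addition of a small drift.

The restriction in the third item is needed, at least for $n=4$. We exhibit a type of rank drop at which flatness persists under perturbation (theorem~\ref{thm:ell}). The involutivity assumed in \cite[Theorem~5]{KLO} is there automatically achieved by a feedback. This yields robustly regular systems on the product of $S^2$ with any closed orientable surface of genus at least $2$.

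The starting point is theorem~\ref{thm:crit}, which, for independent control fields, identifies robust regularity with the contact property of a time-invariant $1$-form $\omega-h\,dt$. Its local ingredients are classical. The flat outputs come from \cite{Martin,KLO}, and the necessity of linear controllability from \cite{KLO18,Oll}. Singular trajectories are detected by the Goh matrix, as in \cite{CJT}; see also \cite{Martinet,ZR} for the local theory in corank one.

Invariant contact forms are the subject of Giroux's theory of convex hypersurfaces \cite{Giroux}. The closest existence result we know is due to Breen \cite{Breen}, who deduces from the Honda--Huang theorem \cite{HH,EP} that such forms exist over every closed stably almost complex manifold of even dimension. The forms $\omega$ obtained in this way always have zeros, so they do not come from independent control fields. We start from the same theorem. We then remove the zeros, and prescribe $\omega$ approximately, by an invariant version of Nash's twisting construction \cite{Nash}. To our knowledge, the question above and its link with convex hypersurfaces have not been considered before.

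Section~\ref{sec:model} introduces the notations and section~\ref{sec:recall} collects the results that we use. The theorems are proven in section~\ref{sec:main}. Section~\ref{sec:ex} contains three examples, and section~\ref{sec:concl} states what remains open.

\section{Control Affine Systems with $n-1$ Inputs on a Closed Manifold}\label{sec:model}

Throughout, $X$ is a closed (compact, without boundary), connected, orientable smooth manifold of dimension $n\ge2$, with a volume form $\vol$. A \emph{system} is an $n$-tuple $(f_0,\dots,f_{n-1})$ of smooth vector fields, written
\begin{equation}\label{sys}
\dot x=g(x,u)\triangleq f_0(x)+\sum_{j=1}^{n-1}u_jf_j(x).
\end{equation}
It has \emph{independent controls} if $f_1,\dots,f_{n-1}$ are linearly independent at every point. This is assumed only when stated. In Lie brackets and Lie derivatives involving $g$, the input $u$ is frozen.

We set
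\[
\omega\triangleq\vol(\,\cdot\,,f_1,\dots,f_{n-1}),\qquad h\triangleq\omega(f_0),\qquad \theta\triangleq\omega-h\,dt .
\]
The form $\omega$ vanishes exactly where the control fields are dependent. Elsewhere, $\ker\omega$ is their span, and the equation $h=0$ defines the equilibrium states. The form $\theta$ is defined on $X\times\R$ and is \emph{invariant}, which always means invariant under translations in $t$.

For $p\in T_x^*X$, we consider the skew-symmetric $n\times n$ matrices
\[
M^p\triangleq\big(p([f_i,f_j](x))\big)_{0\le i,j\le n-1},\qquad M(x)\triangleq M^{\omega(x)} .
\]
If $p$ annihilates the control vectors, an invertible affine static feedback changes $M^p$ into a congruent matrix. We denote by $M'$ the submatrix of $M$ with indices $i,j\ge1$.

For even $n$, the expansion of the Pfaffian along the first row reads
\[
P\triangleq\Pf M=\sum_{j=1}^{n-1}M_{0j}w_j ,
\]
where $w_j$ is, up to sign, the Pfaffian of $M'$ deprived of its $j$th row and column ($w_1=1$ if $n=2$). Recall that $M'w=0$, and that $w\ne0$ exactly when $M'$ has rank $n-2$. Hence the vector field $W\triangleq\sum_jw_jf_j$ satisfies
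\begin{equation}\label{W}
\omega([f_0,W])=P,\qquad \omega([W,f_k])=0\quad(k\ge1).
\end{equation}

\begin{lem}\label{lem:contact}
Let $n$ be even. Where $\omega\neq0$,
\begin{equation}\label{pf}
\theta\wedge(d\theta)^{n/2}=\pm(n/2)!\,P\;\vol\wedge dt .
\end{equation}
Thus $\theta$ is a contact form, i.e.\ $\theta\wedge(d\theta)^{n/2}$ has no zero, if, and only if, $M$ is everywhere invertible.
\end{lem}
\begin{proof}
The fields $F_0=\partial_t+f_0$ and $F_j=f_j$, $j\ge1$, lie in $\ker\theta$, so $d\theta(F_i,F_j)=-M_{ij}$. Evaluating both sides of \eqref{pf} on $(Y,F_0,\dots,F_{n-1})$, with $Y\in TX$ and $\omega(Y)=1$, gives the formula. Where $\omega=0$, both $\theta$ and $M$ vanish.
\end{proof}

\section{Recalls on Flatness Singularities and Convex Hypersurfaces}\label{sec:recall}

\subsection{Flatness and Intrinsic Singularities}

We use the definitions of \cite{FLMR,KLO}. The jet space of \eqref{sys} is $X\times\R^{n-1}_\infty$, with coordinates $(x,u,\dot u,\dots)$. The system is \emph{flat} at a point if a neighborhood of this point is Lie--B\"acklund isomorphic to an open subset of the jet space of $n-1$ free functions. This means that there are mutually inverse smooth maps, each component of which depends on finitely many coordinates, that commute with time differentiation. A point where the system is not flat is an \emph{intrinsic singularity}.

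\begin{defn}
A system is \emph{regular} if it has no intrinsic singularity. It is \emph{robustly regular} if it has a $C^\infty$-neighborhood made of regular systems.
\end{defn}

\begin{thm}[{\cite[Theorem~3]{KLO}}, see also \cite{Martin}]\label{thm:KLO}
Suppose that $f_1,\dots,f_{n-1},[g,f_k]$ span $T_xX$ at $(x,u)$ for some $k\ge1$. Then $n-1$ independent local first integrals of $f_k$ form a flat output at every jet above $(x,u)$.
\end{thm}

Where $\omega\neq0$, this hypothesis fails exactly when
\begin{equation}\label{sing}
\omega([g,f_k])=M_{0k}+\sum_{i=1}^{n-1}u_iM_{ik}=0,\qquad k=1,\dots,n-1 .
\end{equation}
The next lemma is a case of the linear necessary condition for flatness (see \cite{Oll}). We include the short proof.

\begin{lem}\label{lem:sing}
If $\omega\ne0$ and \eqref{sing} holds along a smooth trajectory $(x(t),u(t))$, for all $t$ near $0$, then the jet of this trajectory at $t=0$ is an intrinsic singularity.
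\end{lem}
\begin{proof}
Along the trajectory, $(L_g\omega)(f_k)=-\omega([g,f_k])=0$, so $L_g\omega=c(t)\omega$. For every solution $\xi=(\delta x,\delta u)$ of the linearized system, the function $e=\omega(\delta x)$ therefore satisfies $\dot e=(L_g\omega)(\delta x)=c\,e$.

Assume flatness. Linearizing the isomorphism and its inverse gives linear differential operators $\mathcal P,\mathcal Q$, on an interval $I\ni0$, such that $\mathcal P\zeta$ is a solution for every $\zeta$, and $\mathcal P\mathcal Q\xi=\xi$ for every solution $\xi$. Take a solution $\xi$ with $e(0)\ne0$, and a smooth function $\chi$ equal to $1$ near $0$ and to $0$ near some $t_1\in I$. The solution $\mathcal P(\chi\mathcal Q\xi)$ has $e(0)\neq0$ and $e(t_1)=0$, contradicting $\dot e=c\,e$.
\end{proof}

\subsection{Convex Hypersurfaces}

The existence proof relies on two results of contact topology.

\begin{thm}[Gromov, see {\cite[\S10.3]{EM}}]\label{thm:Gromov}
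On an open manifold of odd dimension, every nowhere vanishing $1$-form whose kernel carries a nondegenerate $2$-form is homotopic, through nowhere vanishing $1$-forms, to a contact form.
\end{thm}

A hypersurface in a manifold with a contact form $\eta$ is \emph{convex} if it is transverse to a vector field $Y$ whose flow preserves $\ker\eta$.

\begin{thm}[Honda--Huang, {\cite[Theorem~1.4]{HH}}, {\cite[\S3.3]{EP}}]\label{thm:HH}
Every closed co-oriented hypersurface in an $(n+1)$-manifold with a contact form $\eta$ is isotopic to a convex one whose two parts $\{\pm\eta(Y)\ge0\}$ are Weinstein. In particular, these parts are compact handlebodies with handles of index at most $n/2$, glued along their common boundary $\{\eta(Y)=0\}$.
\end{thm}

\section{Robust Regularity Study of Control Affine Systems with $n-1$ Inputs}\label{sec:main}

\subsection{A Necessary and Sufficient Condition}

\begin{thm}\label{thm:crit}
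Assume that system \eqref{sys} has independent controls, or that $n$ is not a multiple of $4$. The following are equivalent:
\begin{itemize}
\item[(i)] $M$ is everywhere invertible, i.e.\ $n$ is even and $\theta$ is a contact form;
\item[(ii)] every sufficiently $C^1$-close system satisfies the hypothesis of theorem~\ref{thm:KLO} at every $(x,u)$;
\item[(iii)] the system is robustly regular.
\end{itemize}
\end{thm}

We begin with two perturbation lemmas.

\begin{lem}\label{lem:pert}
If $\omega(x_0)\ne0$ and $M(x_0)$ is singular, there are arbitrarily $C^\infty$-close systems with an intrinsic singularity above $x_0$.
\end{lem}
\begin{proof}
Choose a vector field $Y$ with $\omega(Y)(x_0)=1$, and functions $s_1,\dots,s_{n-1}$ vanishing at $x_0$ with $(f_js_i)(x_0)=\delta_{ij}$ for $i,j\geq1$. For $1\le i<j$, adding $\epsilon s_iY$ to $f_j$ adds $\epsilon$ to $M_{ij}(x_0)$, and affects no other entry above the diagonal except possibly $M_{0j}(x_0)$. Adding $\epsilon s_jY$ to $f_0$ only subtracts $\epsilon$ from $M_{0j}(x_0)$. These effects are additive. So $M(x_0)$ may be replaced by any nearby skew-symmetric matrix.

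If $n$ is odd, we make $M'(x_0)$ invertible. Then \eqref{sing} has a smooth solution $u(x)$ near $x_0$, and lemma~\ref{lem:sing} applies to the closed-loop trajectory through $x_0$.

If $n$ is even, $\ker M(x_0)$ contains a plane $K$. We perturb $M(x_0)$ so that its kernel is exactly $K$. By a congruence close to the identity, we then arrange that $K$ contains a vector whose component of index $0$ is nonzero. Now $P(x_0)=0$, and $M'$ has rank $n-2$ near $x_0$, with kernel $\R w$.

Take a function $s$ with $s(x_0)=0$ and $(Ws)(x_0)=1$, and add $\epsilon s^2Y/2$ to $f_0$. This leaves $\omega$, $M'$ and $W$ unchanged. By \eqref{W}, it adds $-\epsilon s\,(Ws)\,\omega(Y)+O(s^2)$ to $P$. We may thus assume that $(WP)(x_0)\ne0$, so that $S=\{P=0\}$ is, near $x_0$, a hypersurface transverse to $W$.

On $S$ the row $(M_{0k})_{k\ge1}$ annihilates $\ker M'$. Since $M'$ has constant rank, \eqref{sing} has a smooth solution $u(x)$ on $S$. Adding a suitable multiple of $w$ to it makes $g(x,u(x))$ tangent to $S$. Lemma~\ref{lem:sing} applies to the integral curve of this field through $x_0$.
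\end{proof}

\begin{lem}\label{lem:mod4}
If $n\equiv2\pmod4$ and $\omega(x_0)=0$, there are arbitrarily $C^\infty$-close systems for which $\omega(x_0)\ne0$ and $M(x_0)$ is singular.
\end{lem}
\begin{proof}
After a constant linear change of inputs, $f_{n-1}(x_0)=0$. We perturb the other fields so that $f_0,\dots,f_{n-2}$ are independent at $x_0$. Let $H=\spn\{f_1(x_0),\dots,f_{n-2}(x_0)\}$. The covectors annihilating $H$ form a plane, on which $p\mapsto\Pf M^p$ is homogeneous of odd degree $n/2$. This function therefore vanishes at some $p\ne0$.

Choose a vector field $V$ with $V(x_0)\in\ker p\setminus H$ and $[f_i,V](x_0)=0$ for $0\le i\le n-2$. This is possible because the last conditions prescribe the derivatives of $V$ in independent directions. Replacing $f_{n-1}$ by $f_{n-1}+\epsilon V$ changes no bracket at $x_0$ and makes $\omega(x_0)$ a nonzero multiple of $p$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:crit}]
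Condition (i) is $C^1$-open and implies $\omega\ne0$. If \eqref{sing} held at some $(x,u)$, the row $\hat u=(1,u)$ would satisfy $(\hat uM)_k=0$ for $k\ge1$. Since $\hat uM\hat u^T=0$, this would give $\hat uM=0$. Hence (i) implies (ii), which implies (iii) by theorem~\ref{thm:KLO}.

Suppose that (i) fails. We claim that, after an arbitrarily small perturbation, there is a point where $\omega\ne0$ and $M$ is singular. This is clear for independent controls. For odd $n$ it suffices to make $\omega$ nonzero somewhere. For $n\equiv2\pmod 4$, either the controls are independent or lemma~\ref{lem:mod4} applies. By lemma~\ref{lem:pert}, (iii) fails.
\end{proof}

\subsection{Existence on Parallelizable Manifolds}

\begin{thm}\label{thm:dense}
Let $n\ge4$ be even and let $f_1,\dots,f_{n-1}$ be everywhere independent vector fields on $X$. Then the driftless system $(0,f_1,\dots,f_{n-1})$ is a $C^0$-limit of robustly regular systems with independent controls.
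\end{thm}

Let us outline the argument. Theorems~\ref{thm:Gromov} and~\ref{thm:HH} give an invariant contact form $\omega_0-h_0\,dt$, where $\omega_0$ has zeros and is far from the prescribed form $\omega$. We show that $\omega_0$ can be moved, up to a uniformly small error, along any path of forms having no zero on $\{h_0=0\}$. A degree computation then provides such a path from $\omega_0$ to $\omega$.

We denote by $\Cl$ the set of smooth invariant $1$-forms on $X\times\R$ that are uniform limits of invariant contact forms. In the next two statements, $n\geq4$ is even.

\begin{lem}\label{lem:twist}
Let $U\subset X$ be an open ball, $s$ a smooth function defined near $\overline U$, and $a\in C_c^\infty(U)$. If $\vartheta\in\Cl$ and $\vartheta\wedge ds\ne0$ on $\overline U\times\R$, then $\vartheta+a\,ds\in\Cl$.
\end{lem}
\begin{proof}
The condition $\vartheta\wedge ds\ne0$ is $C^0$-open, so we may assume that $\vartheta$ is a contact form. Above $U$, the bundle $\ker\vartheta\cap\ker ds$ is a hyperplane subbundle of the symplectic bundle $\ker\vartheta$. Hence $d\vartheta$ has constant rank $n-2\ge2$ on it. As $U$ is contractible, it has invariant sections $e_1,e_2$ with $d\vartheta(e_1,e_2)=1$.

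Let $\rho\in C_c^\infty(U)$ be equal to $1$ on the support of $a$, and set
\[
V_\sigma\triangleq2a\cos\sigma\;e_1+\rho\sin\sigma\;e_2,\qquad\sigma\in\R/2\pi\mathbb Z .
\]
These invariant vector fields are complete, and
\[
\vartheta(V_\sigma)=0,\qquad V_\sigma s=0,\qquad d\vartheta(V_\sigma,\partial_\sigma V_\sigma)=2a .
\]
Let $\Psi(q,r,\sigma)=\varphi_\sigma^r(q)$ be their flow at time $r$, with $q\in X\times\R$. Since $\vartheta(V_\sigma)=0$, the pull-back of $\vartheta$ by $\Psi$ has no term in $dr$:
\[
\Psi^*\vartheta=(\varphi_\sigma^r)^*\vartheta+c(q,r,\sigma)\,d\sigma,\qquad c(q,0,\sigma)=0 .
\]
We have $\partial_r\Psi=V_\sigma+O(r)$ and $\partial_\sigma\Psi=r\,\partial_\sigma V_\sigma+O(r^2)$. Evaluating $d(\Psi^*\vartheta)$ on $(\partial_r,\partial_\sigma)$ thus gives
\[
\partial_rc=d\vartheta(\partial_r\Psi,\partial_\sigma\Psi)=2ar+O(r^2),\qquad\text{whence}\qquad c=ar^2+O(r^3).
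\]
The estimates are uniform in $(q,\sigma)$, by invariance and compactness.

For $r>0$, put $\Phi_r(q)\triangleq\Psi(q,r,s(q)/r^2)$ above $U$, and $\Phi_r(q)\triangleq q$ elsewhere. Since the flows preserve $s$, this is a diffeomorphism, with inverse $q\mapsto\Psi(q,-r,s(q)/r^2)$. It commutes with time translations. So $\Phi_r^*\vartheta$ is an invariant contact form, and
\[
\Phi_r^*\vartheta=\big((\varphi_\sigma^r)^*\vartheta+r^{-2}c\,ds\big)\Big|_{\sigma=s/r^2}=\vartheta+a\,ds+O(r).\qedhere
\]
\end{proof}

\begin{prop}\label{prop:path}
Let $h_0$ be a smooth function and $(\omega_\tau)_{\tau\in[0,1]}$ a continuous path of smooth $1$-forms on $X$, none of which has a zero on $\{h_0=0\}$. If $\omega_0-h_0\,dt\in\Cl$, then $\omega_1-h_0\,dt\in\Cl$.
\end{prop}
\begin{proof}
Fix $\tau$. The form $\vartheta=\omega_\tau-h_0\,dt$ has no zero, so each $T_x^*X$ has a basis containing no multiple of $\vartheta$. We can therefore cover $X$ by finitely many balls $U_j$, with coordinates $s_{j1},\dots,s_{jn}$ defined near $\overline U_j$, such that $\vartheta\wedge ds_{jl}\ne0$ on $\overline U_j\times\R$. With a fixed partition of unity, every $1$-form $\beta$ on $X$ decomposes as $\sum a_{jl}\,ds_{jl}$, where $a_{jl}\in C_c^\infty(U_j)$ and $\|a_{jl}\|_\infty\le C\|\beta\|_\infty$.

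Let $\beta_1,\beta_2$ be sufficiently small $1$-forms on $X$, with $\vartheta+\beta_1\in\Cl$. We add to $\vartheta+\beta_1$ the terms of the decomposition of $\beta_2-\beta_1$, one at a time. All partial sums stay close to $\vartheta$, so lemma~\ref{lem:twist} applies at each step, and $\vartheta+\beta_2\in\Cl$. The set of $\tau$ such that $\omega_\tau-h_0\,dt\in\Cl$ is thus both open and closed.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:dense}]
\emph{A first contact form.} On $X\times\R$, the kernel of $\omega$ is framed by $\partial_t,f_1,\dots,f_{n-1}$. Being trivial and of even rank, it carries a nondegenerate $2$-form. By theorem~\ref{thm:Gromov}, $\omega$ is homotopic to a contact form $\eta$ through nowhere vanishing forms. After pulling $\eta$ back by an ambient isotopy, we may assume that $X=X\times\{0\}$ satisfies the conclusion of theorem~\ref{thm:HH}, with $dt(Y)>0$ along $X$.

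Put $\omega_0\triangleq\eta|_{TX}$ and $h_0\triangleq-\eta(Y)|_X$. In the coordinates given by the flow of $Y$, the contact structure is invariant, hence equal to the kernel of $\omega_0-h_0\,dt$. This form is therefore a contact form. The sections
\[
\big(\omega_0,\ \eta((1-\tau)Y+\tau\partial_t)\big),\qquad\tau\in[0,1],
\]
of $T^*X\oplus\R$ have no zero. Consequently, $(\omega_0,-h_0)$ is homotopic to $(\omega,0)$ through nowhere vanishing sections.

\emph{A path from $\omega_0$ to $\omega$.} Complete $f_1,\dots,f_{n-1}$ into a frame by a field $N$ with $\omega(N)=1$. In the dual trivialization of $T^*X$, the form $\omega$ is constant. Normalizing $(\omega_0,-h_0)$ thus gives a map $\Theta:X\to S^n$ of degree $0$.

The hypersurface $Z=\{h_0=0\}$ is the preimage of the equator, and it bounds the preimage of a hemisphere. So $\Theta|_Z:Z\to S^{n-1}$ also has degree $0$. Moreover $Z$ is connected. Indeed, turning the handle decompositions of theorem~\ref{thm:HH} upside down, we obtain the connected manifold $X$ from $Z\times[-1,1]$ by attaching handles of index at least $n/2\ge2$.

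By Hopf's theorem, $\Theta|_Z$ is null-homotopic. Hence $\omega_0$ and $\omega$ are homotopic as nowhere vanishing sections of $T^*X|_Z$. We extend this homotopy arbitrarily to a path of smooth $1$-forms on $X$ from $\omega_0$ to $\omega$. Proposition~\ref{prop:path} gives $\omega-h_0\,dt\in\Cl$.

\emph{The system.} There are thus contact forms $\tilde\omega-\tilde h\,dt$ with $\tilde\omega$ arbitrarily $C^0$-close to $\omega$. For a small $\kappa>0$, set
\[
\tilde f_0\triangleq\frac{\kappa\tilde h}{\tilde\omega(N)}\,N,\qquad
\tilde f_j\triangleq f_j-\frac{\tilde\omega(f_j)}{\tilde\omega(N)}\,N\quad(j\ge1).
\]
This system is $C^0$-close to $(0,f_1,\dots,f_{n-1})$ and has independent controls. Its form $\theta$ is a nowhere vanishing multiple of $\tilde\omega-\kappa\tilde h\,dt$, which is a contact form, as one sees by rescaling $t$. Theorem~\ref{thm:crit} concludes the proof.
\end{proof}

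\begin{cor}\label{cor:class}
Let $X$ be a closed, connected, orientable manifold of dimension $n\ge2$.
\begin{itemize}
\item[(i)] If $n$ is odd, $X$ carries no robustly regular system.
\item[(ii)] If $n$ is even, $X$ carries a robustly regular system with independent controls if, and only if, it is parallelizable.
\item[(iii)] If $n\equiv2\pmod4$, every robustly regular system on $X$ has independent controls.
\end{itemize}
In particular, a compact connected Lie group of dimension $n\ge2$ carries a robustly regular system if, and only if, $n$ is even.
\end{cor}
\begin{proof}
Assertions (i) and (iii) follow from theorem~\ref{thm:crit}. An orientable $n$-manifold with $n-1$ independent vector fields is parallelizable. The converse in (ii) follows from theorem~\ref{thm:dense} for $n\ge4$. For $n=2$, a parallelizable $X$ is a torus and example~1 below applies.
\end{proof}

\subsection{More on the Drift: the Set of Equilibria}

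Theorem~\ref{thm:dense} does not extend to arbitrary drifts. The next result gives two obstructions, both stable under $C^0$-small perturbations.

\begin{prop}\label{prop:eq}
A robustly regular system with independent controls has equilibria. If $n=4$, it has one on every smoothly embedded $3$-sphere that does not separate $X$.
\end{prop}
\begin{proof}
By theorem~\ref{thm:crit}, $\theta$ is a contact form. Where $h\ne0$, we have $\theta/h=\lambda-dt$ with $\lambda=\omega/h$, so $d\lambda$ is symplectic. By Stokes' theorem this cannot hold on all of $X$.

Now let $n=4$ and suppose that, say, $h>0$ on a non separating sphere $S$. For small $\epsilon>0$, the component $R$ of $\{h\ge\epsilon\}$ containing $S$ is an exact symplectic manifold with convex boundary (\cite{Giroux}, see \cite[Proposition~2.14]{Breen}). Every closed contact $3$-manifold has a concave symplectic filling \cite{EH}. Gluing one to each component of $\partial R$ gives a closed symplectic manifold $(\widehat R,\varpi)$. In each such filling $C$, the relative class of $(\varpi,\lambda)$ has square $\int_C\varpi^2-\int_{\partial C}\lambda\wedge d\lambda>0$, so $b^+(C)>0$.

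If $S$ separates $R$, each side contains a component of $\partial R$, because $S$ does not separate $X$. Then $\widehat R$ is a connected sum of two manifolds with $b^+>0$. Otherwise $\widehat R=R_0\#(S^1\times S^3)$ with $b^+(R_0)>0$, and its double cover $R_0\#R_0\#(S^1\times S^3)$ is such a sum. By Taubes' theorem \cite{Taubes}, no closed symplectic $4$-manifold is a connected sum of two manifolds with $b^+>0$.
\end{proof}

\subsection{Non Generic Points in Dimension Four}

The proof of lemma~\ref{lem:mod4} fails for $n=4$, since $p\mapsto\Pf M^p$ may be a definite quadratic form. We now show that the control fields can then lose rank without destroying robust regularity.

\begin{defn}\label{def:ell}
Let $n=4$. A point $x_0\in X$ is \emph{elliptic} if, after a constant linear change of inputs,
\begin{itemize}
\item[(a)] $f_3(x_0)=0$, and $f_1,f_2,[f_1,f_3],[f_2,f_3]$ are independent at $x_0$;
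\item[(b)] $M^p$ is invertible for every nonzero $p\in T_{x_0}^*X$ annihilating $f_1$ and $f_2$.
\end{itemize}
\end{defn}

Both conditions are unchanged by any smooth static feedback that keeps $f_3(x_0)=0$.

\begin{thm}\label{thm:ell}
Let $n=4$. A system is flat at every jet above an elliptic point. If $M$ is invertible at all the non elliptic points of $X$, every sufficiently $C^1$-close system is regular. In particular, the system is then robustly regular.
\end{thm}

We use the linearization lemma for Euler-like vector fields \cite[\S2]{BLM}. Suppose that $b$ is a submersion and that a smooth field $V$ vanishes on $\Sigma=\{b=0\}$, with $Vb=b+O(|b|^2)$. Then, near each point of $\Sigma$, there are smooth coordinates $(z,y)$ in which $\Sigma=\{y=0\}$ and $V=\sum_iy_i\partial_{y_i}$.

\begin{proof}
We work near an elliptic point $x_0$. Complete $f_1,f_2$ into a frame by $Y_1,Y_2$, and let $\eta_1,\eta_2$ be the elements of the dual coframe corresponding to $Y_1,Y_2$. After a feedback, $f_3=b_1Y_1+b_2Y_2$. By (a), $b=(b_1,b_2)$ vanishes at $x_0$, while $\Delta\triangleq\det(f_1b,f_2b)$ does not. So $\Sigma=\{b=0\}$ is a surface transverse to $\spn\{f_1,f_2\}$. Rescaling $\vol$, we may assume that $\omega=b_1\eta_2-b_2\eta_1$.

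\emph{Adapted coordinates.} Here $W=M_{23}f_1-M_{13}f_2+M_{12}f_3$, with
\[
M_{i3}=\det(b,f_ib)+O(|b|^2)\quad(i=1,2),\qquad M_{12}f_3=O(|b|^2).
\]
Thus $W$ vanishes on $\Sigma$ and, by Cramer's rule,
\[
Wb=\det(b,f_2b)\,f_1b-\det(b,f_1b)\,f_2b+O(|b|^2)=\Delta\,b+O(|b|^2).
\]
There are therefore coordinates $(z,y)\in\R^2\times\R^2$ with $\Sigma=\{y=0\}$ and $W/\Delta=y_1\partial_{y_1}+y_2\partial_{y_2}$.

At a point of $\Sigma$, the image of the linear part of $W$ is $\spn\{\partial_{y_1},\partial_{y_2}\}$. By the formula for $W$, it is contained in $\spn\{f_1,f_2\}$, so these two planes coincide along $\Sigma$. It follows that $\omega(\partial_{y_i})=O(|y|^2)$, whereas $|\omega|$ is comparable to $|y|$.

\emph{An involutive subdistribution.} By \eqref{W}, the flow of $W/\Delta$ preserves $\ker\omega$ outside $\Sigma$. With $\delta_r(z,y)=(z,ry)$, the form $r^{-1}\delta_r^*\omega$ is thus proportional to $\omega$ outside $\Sigma$, for $0<r\le1$. By the preceding estimates, it converges, as $r\to0$, to a combination of $dz_1$ and $dz_2$ that is nonzero outside $\Sigma$. Hence
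\begin{equation}\label{vert}
\omega(\partial_{y_1})=\omega(\partial_{y_2})=0
\end{equation}
identically near $x_0$.

\emph{A normal form.} Recombining $f_1,f_2$, and subtracting combinations of them from $f_0$ and $f_3$, we obtain
\[
f_0=a_0\cdot\partial_z,\qquad f_i=\partial_{y_i}+a_i\cdot\partial_z\quad(i=1,2),\qquad f_3=c\cdot\partial_z .
\]
Here $c=(c_1,c_2)$ is the product of $b$ by an invertible matrix, so $c_1,c_2$ are part of a coordinate system. By \eqref{vert}, $a_i$ is parallel to $c$ outside $\Sigma$, whence $a_{i,1}c_2=a_{i,2}c_1$ everywhere. Hadamard's lemma gives $a_i=\mu_ic$ with $\mu_i$ smooth. Replacing $f_i$ by $f_i-\mu_if_3$, and denoting the new inputs by $v$, we reach the form
\begin{equation}\label{nf}
\dot z=a_0(z,y)+v_3\,c(z,y),\qquad\dot y_1=v_1,\qquad\dot y_2=v_2 .
\end{equation}

\emph{The flat output.} The matrix $\partial_y(a_0+v_3c)$ is invertible at $x_0$ for every value of $v_3$. Otherwise, a nonzero combination $p$ of $dz_1,dz_2$ would annihilate, at $x_0$, all the brackets of $f_0+v_3f_3$, $f_1$ and $f_2$ with one another. The $4\times4$ matrix $M^p$ would then have a $3$-dimensional isotropic subspace, contradicting (b). So \eqref{nf} determines $y$ locally as a function of $(z,\dot z,v_3)$, and then $v_1,v_2$ by differentiation. Thus $(z_1,z_2,v_3)$ is a flat output at every jet above $x_0$.

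\emph{Robustness.} Consider a $1$-jet of system close to an elliptic one, normalized as in definition~\ref{def:ell}. The four vectors of (a) remain independent. By compactness of the unit circle, $M^p$ remains invertible for all $p\ne0$ annihilating $f_1,f_2$. If $\omega\ne0$ at the point considered, then $M$ is invertible there. If $\omega=0$, then $f_3$ is, at this point, a combination of $f_1,f_2$ with small coefficients, and subtracting this combination shows that the point is elliptic.

The condition ``$M$ is invertible or the point is elliptic'' is therefore open in the space of $1$-jets. As $X$ is compact, it holds everywhere for all sufficiently $C^1$-close systems. These are flat above their elliptic points by the first part, and above the other points by theorem~\ref{thm:KLO}, as in the proof of theorem~\ref{thm:crit}.
\end{proof}

\begin{rem}
The flat output consists of first integrals of an involutive subdistribution and of the input whose vector field degenerates. This is the scheme of \cite[Theorem~5]{KLO}, where involutivity is a hypothesis. At an elliptic point it follows from open conditions on the $1$-jet of the system.
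\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

On the torus $(\R/2\pi\mathbb Z)^2$, consider
\[
\dot x_1=1+u_1\cos x_1,\qquad \dot x_2=u_1\sin x_1 .
\]
The bracket $[f_0,f_1]=-\sin x_1\,\partial_{x_1}+\cos x_1\,\partial_{x_2}$ is everywhere independent of $f_1$. So $M$ is invertible and the system is robustly regular.

Adding the equations $\dot x_j=u_{j-1}$, $3\le j\le n$, gives a system on the $n$-torus that is regular by theorem~\ref{thm:KLO}. Its matrix $M$ has rank $2$, so it is not robustly regular for $n\ge3$. Robustness thus cannot be omitted from corollary~\ref{cor:class}\,(i).

\subsection{Example 2}

Let $X=S^3\times S^1$, with a unit quaternion $q=q_0+q_1\mathbf i+q_2\mathbf j+q_3\mathbf k$ and an angle $\phi$ as states. The following system is modelled on Bourgeois' contact forms \cite{Bourgeois}:
\[
\dot q=q\big((q_0+q_1u_1)\,\mathbf i+u_2\,\mathbf j+u_3\,\mathbf k\big),\qquad\dot\phi=u_1 .
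\]
With $E_1=q\mathbf i$, $E_2=q\mathbf j$, $E_3=q\mathbf k$, we have $f_0=q_0E_1$, $f_1=\partial_\phi+q_1E_1$, $f_2=E_2$ and $f_3=E_3$. We normalize $\vol$ by $\omega(E_1)=1$. From $[E_1,E_2]=2E_3$ and its cyclic permutations, we get
\[
M_{01}=q_0^2+q_1^2,\qquad M_{23}=2,\qquad M_{02}=-M_{13}=q_2,\qquad M_{03}=M_{12}=q_3 .
\]
Hence $P=2(q_0^2+q_1^2)+q_2^2+q_3^2>0$, and the system is robustly regular. Its equilibria form the hypersurface $\{q_0=0\}$.

If the drift is replaced by $\sin\phi\,E_1$, there is still a regular hypersurface of equilibria, but it misses the sphere $\{\phi=\pi/2\}$. By proposition~\ref{prop:eq}, no system $C^0$-close to this second one is robustly regular.

\subsection{Example 3}

Let $Q$ be a closed oriented surface of genus at least $2$, with a metric of curvature $-1$, Levi-Civita connection $\nabla$ and rotation $J$ by a right angle. The Euclidean bundle $TQ\oplus\R$ is trivial, since $Q$ embeds in $\R^3$. We fix an orthonormal frame $\varepsilon_1,\varepsilon_2,\varepsilon_3$ of it. Let $X\cong Q\times S^2$ be its unit sphere bundle, with points $(q,\nu)$, where $\nu=(y,y_0)\in T_qQ\oplus\R$.

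For $U=\sum_ju_j\varepsilon_j$, write $U-\langle U,\nu\rangle\nu=(\xi,\xi_0)\in T_qQ\oplus\R$, and consider the system
\begin{equation}\label{ex3}
\dot q=y_0\,y+\sqrt2\,J\xi+\langle U,\nu\rangle Jy,\qquad\nabla_ty=\xi,\qquad\dot y_0=\xi_0 .
\end{equation}
For the natural Riemannian volume of $X$, suitably oriented,
\[
\omega=\langle y,dq\rangle+\sqrt2\,\langle Jy,\nabla y\rangle,\qquad h=y_0|y|^2 .
\]
Indeed, this form annihilates the control fields and takes the required values on horizontal vectors.

Where $y\ne0$, write $y=\sin\phi\;e$ and $y_0=\cos\phi$, with $|e|=1$ and $0<\phi<\pi$. The forms $\alpha=\langle e,dq\rangle$, $\beta=\langle Je,dq\rangle$ and $\gamma=\langle Je,\nabla e\rangle$ satisfy $d\alpha=\gamma\wedge\beta$ and $d\gamma=\alpha\wedge\beta$. With $\mu=\alpha\wedge\gamma\wedge\beta$, this gives
\[
\alpha\wedge d\alpha=\mu,\qquad\gamma\wedge d\gamma=-\mu,\qquad\alpha\wedge d\gamma=\gamma\wedge d\alpha=0 .
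\]
The pair $(\alpha,\gamma)$ is the one underlying McDuff's construction \cite{McDuff}. Now $\omega=\sin\phi\,\alpha+\sqrt2\sin^2\!\phi\;\gamma$ and $h=\sin^2\!\phi\cos\phi$. Setting $D=\sin^2\!\phi-2\sin^4\!\phi$, and denoting $d/d\phi$ by a prime, we find
\[
\theta\wedge(d\theta)^2=(2h'D-hD')\,d\phi\wedge\mu\wedge dt
=2\sin^3\!\phi\,(\sin^4\!\phi+\cos^4\!\phi)\,d\phi\wedge\mu\wedge dt .
\]
Since $\vol=\pm\sin\phi\,d\phi\wedge\mu$, formula \eqref{pf} yields
\[
P=\pm|y|^2\big(|y|^4+y_0^4\big).
\]
So $M$ is invertible where $y\neq0$.

Let us check that the points where $y=0$ are elliptic. After a local feedback, $f_3$ corresponds to $U=\nu$, and is the horizontal field $Jy$. At $y=0$ it vanishes, and its bracket with a control field of vertical part $\xi$ is the horizontal vector $J\xi$. This gives (a). The covectors annihilating the control vectors at such a point are the multiples of
\[
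p_e=\langle e,dq\rangle+\sqrt2\,\langle Je,\nabla y\rangle,\qquad|e|=1 .
\]
Each $p_e$ is the limit of $\omega/|y|$ as $y\to0$ in the direction $e$. Hence $\Pf M^{p_e}=\lim P/|y|^2=\pm1$, which gives (b).

By theorem~\ref{thm:ell}, system \eqref{ex3} is robustly regular. Yet $\chi(X)=2\chi(Q)\ne0$, so every vector field on $X$ has a zero. For $n=4$, the independence assumption can therefore be removed neither from theorem~\ref{thm:crit} nor from corollary~\ref{cor:class}\,(ii).

\section{Conclusions}\label{sec:concl}

We have determined the closed, connected, orientable manifolds on which a system with $n-1$ independent controls can be robustly free of intrinsic singularities: they are the parallelizable manifolds of even dimension. Unless $4$ divides $n$, the same answer holds without assuming independence. When $4$ divides $n$ and the control fields may lose rank, we have no classification. Example~3 shows that further manifolds occur for $n=4$, but we do not know whether $S^4$ is one of them, nor whether non parallelizable examples exist for $n=8,12,\dots$ It also remains to determine which odd-dimensional manifolds carry a regular system, necessarily a non robust one.

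\begin{thebibliography}{99}

\bibitem{Bourgeois} F.~Bourgeois, \emph{Odd dimensional tori are contact manifolds}, Int. Math. Res. Not. (2002), no.~30, 1571--1574.

\bibitem{Breen} J.~Breen, \emph{Folded symplectic forms in contact topology}, arXiv:2311.16058.

\bibitem{HH} J.~Breen, A.~Christian, K.~Honda, and Y.~Huang, \emph{Convex hypersurface theory in contact topology}, arXiv:1907.06025.

\bibitem{BLM} H.~Bursztyn, H.~Lima, and E.~Meinrenken, \emph{Splitting theorems for Poisson and related structures}, J. Reine Angew. Math. \textbf{754} (2019), 281--312.

\bibitem{CE} D.E.~Chang and Y.~Eun, \emph{Global chartwise feedback linearization of the quadcopter with a thrust positivity preserving dynamic extension}, IEEE Trans. Automat. Control \textbf{62} (2017), 4747--4752.

\bibitem{CLM} B.~Charlet, J.~L\'evine, and R.~Marino, \emph{On dynamic feedback linearization}, Systems Control Lett. \textbf{13} (1989), 143--151.

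\bibitem{CJT} Y.~Chitour, F.~Jean, and E.~Tr\'elat, \emph{Singular trajectories of control-affine systems}, SIAM J. Control Optim. \textbf{47} (2008), 1078--1095.

\bibitem{EM} Y.~Eliashberg and N.~Mishachev, \emph{Introduction to the $h$-principle}, Graduate Studies in Mathematics, vol.~48, AMS, 2002.

\bibitem{EP} Y.~Eliashberg and D.~Pancholi, \emph{Honda--Huang's work on contact convexity revisited}, Essays in Geometry, EMS Press, 2023; arXiv:2207.07185.

\bibitem{EH} J.~Etnyre and K.~Honda, \emph{On symplectic cobordisms}, Math. Ann. \textbf{323} (2002), 31--39.

\bibitem{FLMR} M.~Fliess, J.~L\'evine, Ph.~Martin, and P.~Rouchon, \emph{A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems}, IEEE Trans. Automat. Control \textbf{44} (1999), 922--937.

\bibitem{Giroux} E.~Giroux, \emph{Convexit\'e en topologie de contact}, Comment. Math. Helv. \textbf{66} (1991), 637--677.

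\bibitem{KLO18} Y.J.~Kaminski, J.~L\'evine, and F.~Ollivier, \emph{Intrinsic and apparent singularities in differentially flat systems, and application to global motion planning}, Systems Control Lett. \textbf{113} (2018), 117--124.

\bibitem{KLO} Y.J.~Kaminski, J.~L\'evine, and F.~Ollivier, \emph{On singularities of flat affine systems with $n$ states and $n-1$ controls}, Int. J. Robust Nonlinear Control \textbf{30} (2020), 3547--3565. Theorem numbers refer to arXiv:1902.08280.

\bibitem{Martin} Ph.~Martin, \emph{A geometric sufficient condition for flatness of systems with $m$ inputs and $m+1$ states}, Proc. 32nd IEEE Conference on Decision and Control, 1993, pp.~3431--3436.

\bibitem{Martinet} J.~Martinet, \emph{Sur les singularit\'es des formes diff\'erentielles}, Ann. Inst. Fourier \textbf{20} (1970), 95--178.

\bibitem{McDuff} D.~McDuff, \emph{Symplectic manifolds with contact type boundaries}, Invent. Math. \textbf{103} (1991), 651--671.

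\bibitem{Nash} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. \textbf{60} (1954), 383--396.

\bibitem{Oll} F.~Ollivier, \emph{Extending flat motion planning to non-flat systems. Experiments on aircraft models using Maple}, arXiv:2202.09921.

\bibitem{Taubes} C.H.~Taubes, \emph{The Seiberg--Witten invariants and symplectic forms}, Math. Res. Lett. \textbf{1} (1994), 809--822.

\bibitem{ZR} M.~Zhitomirskii and W.~Respondek, \emph{Simple germs of corank one affine distributions}, Banach Center Publ. \textbf{44} (1998), 269--276.

\end{thebibliography}

\end{document}
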